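# Typical discrepancies of Farey sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Theta$ be the supremum of the real parts of the zeros of the Riemann zeta function. Assume that $\Theta<1$; this is the quasi-Riemann hypothesis, proofs of which appeared in preprints in 2026. We show that all but $o(N)$ of the $N$ Farey fractions of order $n$ lie at distance $n^{\Theta-2+o(1)}$ from their equispaced positions. The witness function of every Matérn kernel has the same size at a typical point. The number of fractions in a random interval that should hold about $V\ge n^\delta$ of them typically deviates by $V^{\Theta/2+o(1)}$. Under the same assumption, each result gives a criterion for the Riemann hypothesis that involves only a fixed proportion of the points and an arbitrarily sparse sequence of orders.

## 1 Introduction

Let $K$ be a positive-semidefinite kernel on $[0,1]$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The Farey sequence $F_n=(a_{i,n})_{i=1}^N$ lists in increasing order the reduced fractions in $[0,1]$ with denominator at most $n$. Its length satisfies $N\sim 3n^2/\pi^2$. Its *maximum mean discrepancy* (MMD) and *witness function* are

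$$
\mathrm{MMD}(F_n)=\sup_{\|f\|_{\mathcal H}\le1}\bigg|\frac1N\sum_{i=1}^Nf(a_{i,n})-\int_0^1f(x)\,dx\bigg|
$$

and

$$
W_n(y)=\frac1N\sum_{i=1}^NK(a_{i,n},y)-\int_0^1K(x,y)\,dx. \tag{1.1}
$$

For continuous $K$ the MMD equals $\|W_n\|_{\mathcal H}$. Equation (1.1) also makes sense for kernels that are not positive-semidefinite. If $K$ is the indicator of $x\le y$, then $W_n$ is the signed local discrepancy, and $W_n(a_{i,n})=i/N-a_{i,n}$ is the displacement of the $i$th fraction.

Let $\Theta\in[1/2,1]$ be the supremum of the real parts of the zeros of $\zeta(s)$, so that the Riemann hypothesis (RH) reads $\Theta=1/2$. Franel [5] and Landau [12] proved that the RH is equivalent to each of

$$
\sum_{i=1}^N\Big(\frac iN-a_{i,n}\Big)^2=O(n^{-1+\varepsilon})\qquad\text{and}\qquad\sum_{i=1}^N\Big|\frac iN-a_{i,n}\Big|=O(n^{1/2+\varepsilon}) \tag{1.2}
$$

holding for every $\varepsilon>0$. There are versions for particular test functions [14] and particular subintervals [7]; see also [19]. Karvonen and Zhigljavsky [8] proved that the RH is equivalent to $\mathrm{MMD}(F_n)=O(n^{-3/2+\varepsilon})$ for a class of kernels that contains the Matérn kernels of order $\nu\ge1/2$.

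These criteria bound a sum or a norm for all $n$. They do not determine the displacement of a typical fraction, because displacements vary greatly in size. The largest is of order $1/n$ whether or not the RH holds [4]. A zero off the critical line might therefore affect only a few fractions, and only for a few $n$.

The purpose of this article is to show that, provided $\Theta<1$, the zeros determine the order of magnitude of almost every displacement for every large $n$. The same is true of witness functions and of counts in short intervals.

The closest lower bounds that we know of are those of Pintz [16, 17], who proved that the mean of $|M|$ over $[0,x]$ is $x^{\Theta+o(1)}$. Here $M$ is the Mertens function. A mean can be carried by a small set, and excluding this for Farey sequences is our main task. We use the space of lattices, whose connection with Farey fractions in intervals of length about $1/N$ is described in [13].

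## 2 Results and remarks

The proofs of the following three theorems are in Section 4. All limits are taken as $n\to\infty$ through the integers.

**Theorem 2.1.** *Suppose that $\Theta<1$ and let $\varepsilon>0$. Then all but $o(N)$ indices $i\le N$ satisfy*

$$
n^{\Theta-2-\varepsilon}\le\Big|\frac iN-a_{i,n}\Big|\le n^{\Theta-2+\varepsilon}.
$$

A similar law holds at every polynomial scale above the mean spacing.

**Theorem 2.2.** *Suppose that $\Theta<1$. Let $\delta>0$ and $n^{-2+\delta}\le\ell_n\le1$. Draw $(x,y)$ uniformly from $\{0\le x<y\le1:\ y-x\le\ell_n\}$ and put $D_n=|F_n\cap[x,y]|-N(y-x)$. Then, for every $\varepsilon>0$,*

$$
\mathbb P\Big((N\ell_n)^{\Theta/2-\varepsilon}\le|D_n|\le(N\ell_n)^{\Theta/2+\varepsilon}\Big)\to1 .
$$

We say that a real kernel has a *singularity of order* $\sigma\ge1$ if $K(x,y)=K_1(y-x)+K_0(x,y)$ for $x\in[0,1]$, $y\in(0,1)$ and $x\ne y$, where

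- **(a)** $K_1$ is real, 1-periodic and square-integrable over a period, has mean zero, and has Fourier coefficients $\lambda_k=\lambda k^{-\sigma}+O(k^{-\sigma-1})$ for $k\ge1$, with $\lambda\in\mathbb C\setminus\{0\}$;
- **(b)** $y\mapsto K_0(\cdot,y)$ is infinitely differentiable as a map from $(0,1)$ to the Sobolev space $W^{1,2}([0,1])$.

**Theorem 2.3.** *Suppose that $\Theta<1$ and that $K$ has a singularity of some order $\sigma\ge1$. Then, for every $\varepsilon>0$,*

$$
\operatorname{meas}\big\{y\in[0,1]:\ n^{\Theta-2-\varepsilon}\le|W_n(y)|\le n^{\Theta-2+\varepsilon}\big\}\to1 .
$$

Theorem 2.3 covers the following kernels.

1. *Matérn kernels of every order $\nu>0$.* Such a kernel is a function of $y-x$ that is smooth away from zero and has exponentially decaying derivatives. Its Fourier transform is $C(C'+\xi^2)^{-\nu-1/2}$. Take $K_1$ to be its periodisation minus the mean. Then $\sigma=2\nu+1$.
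2. *Energy-distance kernels $|x|^\alpha+|y|^\alpha-|x-y|^\alpha$ with $\alpha\in(1/2,2)$.* Multiply $|t|^\alpha$ by a smooth cutoff equal to one near zero. Unless $\alpha>0$ is an even integer, the Fourier transform of the product at large $|\xi|$ is a non-zero multiple of $|\xi|^{-\alpha-1}$ plus a rapidly decreasing term. Periodisation gives $\sigma=\alpha+1$. The condition $\alpha>1/2$ puts $x^\alpha$ in $W^{1,2}([0,1])$.
3. *Released $m$-fold integrated Brownian motion kernels* [8]. These equal a polynomial plus a non-zero multiple of $|x-y|^{2m+1}$, so $\sigma=2m+2$.
4. *The indicator of $x\le y$.* Take $K_1(t)=1/2-\{t\}$ and $K_0(x,y)=y-x+1/2$. Then $\sigma=1$.

**Remark 2.4.** The assumption $\Theta<1$ follows from the RH. The preprint [15] proves unconditionally that $\Theta\le7/8$, and the preprint [6] proves that $\Theta\le599/600$. Either result makes all our statements unconditional. We display the assumption so that this dependence is visible, and we use nothing else from these works.

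**Remark 2.5.** Under the RH, Theorem 2.2 says that the count typically deviates by the *fourth* root of its expected size. The second moment does not detect this. If $\ell_n=1/(2n)$, the interval lies in the gap $(0,1/n)$ and has length at least $\ell_n/2$ with probability $\gg1/n$. Hence $\mathbb ED_n^2\gg n\asymp N\ell_n$, as for independent random points.

**Remark 2.6.** We obtain no rate for the size of the exceptional sets. Our proof needs the singularity, so it does not apply to the Gaussian kernel.

## 3 Implications for the Riemann hypothesis and the MMD

Since $\Theta\ge1/2$, the three theorems immediately give the following criteria.

**Corollary 3.1.** *Suppose that $\Theta<1$. Fix $c\in(0,1)$, a sequence $\ell_n$ as in Theorem 2.2 and a kernel as in Theorem 2.3. For each of the following statements, the RH is true if and only if, for every $\varepsilon>0$, the statement holds for infinitely many $n$.*

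1. *At least $cN$ indices $i$ satisfy $|i/N-a_{i,n}|\le n^{-3/2+\varepsilon}$.*
2. *With probability at least $c$ we have $|D_n|\le(N\ell_n)^{1/4+\varepsilon}$.*
3. *On a set of measure at least $c$ we have $|W_n|\le n^{-3/2+\varepsilon}$.*

Thus the sums in (1.2) can be replaced by the median displacement, or by any other fixed quantile, along any subsequence.

The third criterion holds for Matérn kernels of order $\nu<1/2$, for which the bound $\mathrm{MMD}(F_n)=O(n^{-3/2+\varepsilon})$ fails. Indeed, a bump function rescaled to the gap $(0,1/n)$ has integral $\asymp1/n$ and RKHS norm $O(n^\nu)$, so that $\mathrm{MMD}(F_n)\gg n^{-1-\nu}$.

For smoother kernels we obtain the exact exponent of the MMD along all integers. The next result covers all three families in Proposition 2.2 of [8].

**Corollary 3.2.** *Suppose that $\Theta<1$. Let $K$ be a bounded positive-semidefinite kernel with a singularity of some order $\sigma\ge1$ and with $\mathcal H\subseteq W^{1,2}([0,1])$. Then*

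$$
\lim_{n\to\infty}\frac{\log\mathrm{MMD}(F_n)}{\log n}=\Theta-2 .
$$

*Proof.* The inclusion of $\mathcal H$ in $W^{1,2}([0,1])$ is bounded by the closed graph theorem, so (4.2) below gives the upper bound. The lower bound follows from Theorem 2.3 and the inequality $|W_n(y)|\le K(y,y)^{1/2}\,\mathrm{MMD}(F_n)$. ∎

## 4 Proofs

We first write increments of the discrepancy as sums over the primitive vectors of a lattice. At a suitable scale, one vector dominates such a sum with probability bounded away from zero. A martingale argument then shows that the discrepancy cannot be small on a fixed proportion of points. The idea that a few resonant terms govern the distribution of a discrepancy appears, for rotations, in the work of Kesten [10] and of Dolgopyat and Fayad [3].

### 4.1 Notation and cited results

We assume that $\Theta<1$ and put

$$
b=\frac{1-\Theta}4,\qquad\beta=\Theta+\varepsilon,\qquad0<\varepsilon\le\min\{b,1/10\}.
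$$

Constants implied by $\ll$ may depend on $\varepsilon$ and on other fixed parameters, but not on $n$. The notation $x=n^{O(\varepsilon)}$ means that $|\log x|\le C\varepsilon\log n$ for large $n$, where $C$ depends only on $\Theta$. We write $e(x)=e^{2\pi ix}$ and $\nabla_hf=f(\cdot+h)-f$. The divisor function is $d(k)$ and Ramanujan's sum is $c_q(k)$. Norms of periodic functions are taken over $[0,1]$.

We use Littlewood's bounds $1/\zeta(s)\ll(1+|\operatorname{Im}s|)^\varepsilon$ for $\operatorname{Re}s\ge\beta$ and $M(x)\ll x^\beta$. See [18, §§14.2, 14.25] and, for general $\Theta<1$, [17, §4]. The classical identity

$$
S_n(k):=\sum_{i=2}^Ne(ka_{i,n})=\sum_{m\mid k}mM(n/m)
$$

gives $S_n(k)\ll n^\beta k^{1-\beta}d(k)$. Since $\beta>1/2$, it follows that

$$
S_n(k)\ll n^\beta k^{1/2}\qquad\text{and}\qquad\sum_{k\ge1}k^{-2}S_n(k)^2\ll n^{2\beta}. \tag{4.1}
$$

Let $\Delta_n(y)=|F_n\cap(0,y]|-(N-1)y$ on $[0,1]$, extended periodically. Its mean is $-1/2$ and its other Fourier coefficients are $S_n(k)/(2\pi ik)$. Therefore

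$$
\mathcal E_n(f):=\sum_{i=2}^Nf(a_{i,n})-(N-1)\int_0^1f=-\int_0^1f'\Delta_n\ll n^\beta\|f\|_{W^{1,2}}. \tag{4.2}
$$

Let $\mathcal X$ be the space of lattices of covolume one in $\mathbb R^2$, with its invariant probability measure. The *Siegel transform* of a function $g$ on $\mathbb R^2$ is $\mathcal Sg(\Lambda)=\sum_ug(u)$, where $u$ runs over the primitive vectors of $\Lambda$. We need three known results.

First, let $u^*$ be the vector orthogonal to $u$ with $\det(u,u^*)=1$. The unfolded form of Siegel's mean value formula [9, §1.3] states that, for measurable $F\ge0$,

$$
\mathbb E\sum_{u\in\Lambda\text{ primitive}}F(u,\Lambda)=\frac1{\zeta(2)}\int_{\mathbb R^2}\int_0^1F\big(u,\mathbb Zu+\mathbb Z(u^*+tu)\big)\,dt\,du. \tag{4.3}
$$

Second, for real, bounded and compactly supported $g$, the second moment formula [9, Thm. 1] (see also [1]) gives

$$
\operatorname{Var}(\mathcal Sg)\le4\int_{\mathbb R^2}g^2. \tag{4.4}
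$$

Third, put $\mathsf a_D(x,y)=(x/D,Dy)$ and $\mathsf u_s(x,y)=(x,y+sx)$. There are absolute constants $k_0\in\mathbb N$ and $\delta_0>0$ such that, for every $f\in C_c^\infty(\mathbb R)$ and compact $\mathcal K\subset\mathcal X$,

$$
\int f(s)\,\Gamma(\mathsf a_D\mathsf u_s\Lambda)\,ds=\mathbb E\Gamma\int f+O_{f,\mathcal K}\big(D^{-\delta_0}\|\Gamma\|_{C^{k_0}}\big) \tag{4.5}
$$

for all $\Gamma\in C_c^\infty(\mathcal X)$, $\Lambda\in\mathcal K$ and $D\ge1$. The norm is defined by Lie derivatives. This is due to Kleinbock and Margulis [11, Thm. 2.3]. The statement in [2, Thm. 2.6], which makes the dependence on $\Gamma$ explicit, concerns $f$ supported in a short interval. Equation (4.5) follows by cutting $f$ into pieces whose length is a small negative power of $D$.

### 4.2 Increments as sums over lattices

Fix $\sigma\ge1$, an integer $L\ge\sigma$ and $\lambda\ne0$. For $0<h\le1$ define

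$$
p(z)=\lambda z^{1-\sigma}(e(z)-1)^L,\qquad U_h(\alpha)=2\operatorname{Re}\sum_{k\ge1}\frac{S_n(k)}k\,p(kh)\,e(k\alpha).
$$

Then $p(z)\ll\min\{1,z\}$ for $z>0$, and

$$
\nabla_h^L\Big(2\operatorname{Re}\sum_{k\ge1}\lambda k^{-\sigma}S_n(k)e(k\,\cdot)\Big)=h^{\sigma-1}U_h. \tag{4.6}
$$

Let $\vartheta(s)=\int_0^1(1+u/n)^s\,du$, which is $\ll\min\{1,n/|s|\}$ for $1/4\le\operatorname{Re}s\le1$. Since $M(n/m)=\int_n^{n+1}M(z/m)\,dz$, the integrated Perron formula gives

$$
M(n/m)=\frac1{2\pi i}\int_{(\beta)}\frac{\vartheta(s)}{s\zeta(s)}\Big(\frac nm\Big)^sds .
$$

Because $\beta<1$, we may insert Ramanujan's absolutely convergent expansion $\sum_{m\mid k}m^{1-s}=k^{1-s}\zeta(2-s)\sum_qc_q(k)q^{s-2}$. This yields

$$
\frac{S_n(k)}k=n^{2\varepsilon}\sum_{q\ge1}\frac{c_q(k)}{q^2}\int_{\mathbb R}A(t)\Big(\frac{nq}k\Big)^{\beta+it}dt, \tag{4.7}
$$

where, with $s=\beta+it$,

$$
A(t)=\frac{n^{-2\varepsilon}}{2\pi}\,\frac{\zeta(2-s)\vartheta(s)}{s\zeta(s)}\ll(1+|t|)^{-1-\varepsilon}.
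$$

We decompose (4.7) dyadically. Fix a smooth $\omega\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\omega(2^jx)=1$ for $x>0$. Let $I_1=[-1,1]$, and let $I_T=\{T/2<|t|\le T\}$ for $T=2,4,8,\dots$. For real $Q\ge1$ and $R,\Xi>0$ put

$$
w_T(\xi)=\int_{I_T}A(t)\,(n/Q)^{it}\,\xi^{-\beta-it}\,dt
$$

and

$$
g^Q_{R,\Xi,T}(x,y)=\frac{\omega(x/R)}x\int_0^\infty\omega(\xi/\Xi)\,p(\xi x)\,w_T(\xi)\,e(\xi y)\,d\xi ,
$$

extended by zero to $x\le0$. Let

$$
\Lambda_{\alpha,Q}=\{(q/Q,\ Q(q\alpha-a)):\ a,q\in\mathbb Z\}\in\mathcal X .
$$

Splitting $a$ into residue classes modulo $q$ shows that $\alpha\mapsto\mathcal Sg^Q_{R,\Xi,T}(\Lambda_{\alpha,Q})$ has Fourier coefficients

$$
g_k=p(k/Q^2)\sum_{q\ge1}\frac{c_q(k)}{q^2}\,\omega\Big(\frac q{QR}\Big)\,\omega\Big(\frac k{qQ\Xi}\Big)\,w_T\Big(\frac k{qQ}\Big) \tag{4.8}
$$

for $k\ge1$, and that the coefficients with $k\le0$ vanish. For any measurable $g$ supported in $x>0$ we also have

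$$
\int_0^1|\mathcal Sg(\Lambda_{\alpha,Q})|\,d\alpha\le\frac1Q\sum_{q\ge1}\int_{\mathbb R}|g(q/Q,y)|\,dy. \tag{4.9}
$$

**Lemma 4.1.** *Let $g=g^Q_{R,\Xi,T}$. Put $\kappa=R\Xi$, $v=R/\Xi$, $\mu=\min\{\kappa,1/\kappa\}^{1/5}$ and $H=\max\{R,1/R,\Xi,1/\Xi\}$. Uniformly in $n,Q,R,\Xi$ and $T$,*

$$
\|g\|_{L^1(\mathbb R^2)}\ll T^{-\varepsilon}\mu\,v^{\beta/2},\qquad\|g\|_{L^2(\mathbb R^2)}\ll T^{-\varepsilon}\mu\,v^{(\beta-1)/2}, \tag{4.10}
$$

$$
\int_0^1|\mathcal Sg(\Lambda_{\alpha,Q})|\,d\alpha\ll Q^{2\varepsilon}T^{-\varepsilon}\min\big\{H^{-2b},\ H(T^{-1/2}+Q^{-1/2})\big\}. \tag{4.11}
$$

*Proof.* Put $B=\min\{1,\kappa\}\,\Xi^{-\beta}T^{-\varepsilon}$. Since $\Xi^2=\kappa/v$,

$$
B\max\{1,\kappa\}^\varepsilon\le T^{-\varepsilon}\mu\,v^{\beta/2}. \tag{4.12}
$$

Plancherel's theorem in the variable $\log\xi$ gives

$$
\int_{\Xi/2}^{4\Xi}|w_T|^2\ll\Xi^{1-2\beta}T^{-1-2\varepsilon},\qquad\int_{\Xi/2}^{4\Xi}|w_T'|^2\ll\Xi^{-1-2\beta}T^{1-2\varepsilon}. \tag{4.13}
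$$

Plancherel's theorem in $y$ now gives $\|g\|_2^2\ll B^2/v$.

If $\kappa\le1$, then $|p(\xi x)|+\xi|\partial_\xi p(\xi x)|\ll\kappa$ on the support of the cutoffs. If $\kappa>1$, expand $p(\xi x)$ into the terms $e(j\xi x)(\xi x)^{1-\sigma}$ with $0\le j\le L$. The exponentials only translate $y$, and the remaining factor satisfies the same estimate with $1$ in place of $\kappa$. In both cases (4.13) and Carlson's inequality $\|\widehat f\|_1\ll(\|f\|_2\|f'\|_2)^{1/2}$ give $\int|g(x,y)|\,dy\ll B/R$. With (4.12), this proves (4.10). By (4.9), it also bounds the left side of (4.11) by $O(B)$.

Next we estimate $\sum_k|g_k|^2$. Put $P=QR$ and $Z=Q^2\kappa$. The non-zero terms of (4.8) have $P/2\le q\le2P$ and $Z/4\le k\le4Z$, so we may assume that $Z\ge1/4$. Let $\widetilde w=|w_T|\mathbf 1_{[\Xi/2,2\Xi]}$. Use $|c_q(k)|\le\sum_{m\mid(q,k)}m$, write $q=mq'$ and apply the Cauchy–Schwarz inequality twice:

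$$
|g_k|^2\ll\frac{\min\{1,\kappa\}^2\,d(k)}{P^3}\sum_{m\mid k}m\sum_{q'\le2P/m}\widetilde w\Big(\frac{k/m}{q'Q}\Big)^2 .
$$

For fixed $m$ and $q'$, the arguments of $\widetilde w$ have spacing $\varrho=1/(q'Q)$, and $\varrho\le2\Xi$ if any of them contributes. We have

$$
|w_T(\xi)|^2\le\int_\xi^{\xi+\varrho}\big(\varrho^{-1}|w_T|^2+2|w_Tw_T'|\big).
$$

By (4.13), the sum of $\widetilde w^2$ over these arguments is therefore $\ll\Xi^{-2\beta}T^{-2\varepsilon}(Z/(mT)+1)$. Hence

$$
\sum_k|g_k|^2\ll\frac{Z^\varepsilon B^2}{P^2}\sum_{m\le\min\{2P,4Z\}}\Big(\frac Z{mT}+1\Big)\ll\frac{Z^{2\varepsilon}B^2}v\Big(\frac1T+\min\Big\{1,\frac1{Q\Xi}\Big\}\Big).
$$

Together with (4.12) and the bound $O(B)$, this shows that the left side of (4.11) is

$$
\ll Q^{2\varepsilon}T^{-\varepsilon}\mu\min\Big\{v^{\beta/2},\ v^{(\beta-1)/2},\ v^{(\beta-1)/2}\big(T^{-1/2}+(Q\Xi)^{-1/2}\big)\Big\}.
$$

The exponents $1/5$, $\beta/2$ and $(1-\beta)/2$ are at least $b$, and $\min\{\kappa,1/\kappa\}\min\{v,1/v\}=H^{-2}$. This gives the first bound in (4.11). The second follows because $v^{(\beta-1)/2}$ and $\Xi^{-1/2}$ are at most $H^{1/2}$. ∎

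Let $r>0$ be arbitrary. Then

$$
U_{Q^{-2}}(\alpha)=n^{2\varepsilon}(n/Q)^\beta\cdot2\operatorname{Re}\sum_{R\in r^{-1}2^{\mathbb Z}}\ \sum_{\Xi\in r2^{\mathbb Z}}\ \sum_T\mathcal Sg^Q_{R,\Xi,T}(\Lambda_{\alpha,Q}). \tag{4.14}
$$

Indeed, only $O(j+1)$ pairs $(R,\Xi)$ have $2^j\le H<2^{j+1}$, so the series converges absolutely in $L^1$ by (4.11). The two sides have the same Fourier coefficients by (4.7) and (4.8). In particular,

$$
\|U_h\|_1\ll n^{3\varepsilon}h^{-\varepsilon/2}(n^2h)^{\Theta/2}\qquad(0<h\le1). \tag{4.15}
$$

### 4.3 A lemma on random lattices

The next lemma adapts the principle of one big jump for sums of heavy-tailed random variables. It is essential that $c_0$ depends only on $b$. We write $\phi_r(u)=\phi(ru)$.

**Lemma 4.2.** *There is $c_0=c_0(b)>0$ with the following property. Let $\phi$ be a real, bounded, measurable function with compact support in $\{x>0\}$, and put $\psi(t)=\int_{\mathbb R^2}\min\{t^2,\phi^2\}$. Suppose that $\tau>0$, $\psi(\tau)>0$ and*

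$$
\psi(t)\le(t/\tau)^b\,\psi(\tau)\qquad\text{for }0<t\le\tau .
$$

*Then there is $r>0$ with $r^2\asymp_b\psi(\tau)/\tau^2$ such that $\mathbb P(|\mathcal S\phi_r|\ge\tau/8)\ge c_0$.*

*Proof.* Let $D\ge2$ and $\varrho>0$ be constants to be chosen. Put $V=\psi(\tau)/\tau^2$, $\mathcal A=\{|\phi|>\tau/2\}$ and $\mathcal B=\{|\phi|>\tau/D\}$. Since $\psi(\tau)-\psi(\tau/2)\le\tau^2\operatorname{meas}\mathcal A$, the hypothesis gives

$$
\operatorname{meas}\mathcal A\ge(1-2^{-b})V,\qquad\operatorname{meas}\mathcal B\le D^2V,\qquad\int_{\mathcal B^c}\phi^2\le D^{-b}\tau^2V .
$$

Let $z_0=V/\varrho$ and $z=r^2\in[z_0,2z_0]$. Let $N_{\mathcal A}$ and $N_{\mathcal B}$ count the primitive $u\in\Lambda$ for which $ru$ lies in $\mathcal A$ and $\mathcal B$, respectively. Distinct primitive vectors in $\{x>0\}$ are linearly independent, so (4.3) and a change of scale give

$$
\mathbb E\,N_{\mathcal B}(N_{\mathcal B}-1)\le\frac1{z_0}\int_{\mathcal B}\sum_{j\ne0}\int_{\mathbb R}\mathbf 1_{\mathcal B}(jzu^*+su)\,ds\,du .
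$$

Because $\sum_{x/2\le j\le x}1/j\le2$ for all $x>0$, every $f\ge0$ satisfies $\int_{z_0}^{2z_0}\sum_{j\ne0}f(jz)\,dz\le2\int_{\mathbb R}f$. The average of the last display over $z$ is thus at most $2(\operatorname{meas}\mathcal B)^2/z_0^2$. We may therefore fix $r$ so that

$$
\mathbb E\,N_{\mathcal B}(N_{\mathcal B}-1)\le2D^4\varrho^2.
$$

By (4.3), $\mathbb EN_{\mathcal A}\ge(1-2^{-b})\varrho/4$ and $\mathbb EN_{\mathcal B}\le D^2\varrho$. Let $Z$ be the Siegel transform of $(\phi\mathbf 1_{\mathcal B^c})_r$. By (4.4) and Chebyshev's inequality, the event $E=\{|Z-\mathbb EZ|\le\tau/8\}$ fails with probability at most $256D^{-b}\varrho$. Moreover,

$$
N_{\mathcal A}\le\mathbf 1\{N_{\mathcal A}=N_{\mathcal B}=1\}+N_{\mathcal B}(N_{\mathcal B}-1).
$$

Consequently,

$$
\mathbb P(E,\ N_{\mathcal B}=0)\ge1-D^2\varrho-256D^{-b}\varrho,
$$

$$
\mathbb P(E,\ N_{\mathcal A}=N_{\mathcal B}=1)\ge\varrho\Big(\frac{1-2^{-b}}4-256D^{-b}-2D^4\varrho\Big).
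$$

Choose $D$ large and then $\varrho$ small, in terms of $b$, so that both lower bounds are positive. Let $c_0$ be the smaller of them.

If $|\mathbb EZ|\ge\tau/4$, then $|\mathcal S\phi_r|=|Z|\ge\tau/8$ on the first event. Otherwise $|\mathcal S\phi_r|\ge\tau/2-|Z|\ge\tau/8$ on the second. ∎

### 4.4 Large increments on a fixed proportion of points

A *cell* of length $\ell\in\{1,1/2,1/4,\dots\}$ is an interval $[j\ell,(j+1)\ell)\subseteq[0,1)$ with $j\in\mathbb Z$.

**Proposition 4.3.** *Fix $\eta\in(0,1/2)$, and let $\ell'=\ell'_n\in[n^{-2+4\eta},1]$ be a power of two. For all large $n$ there is $h\in[\ell'n^{-3\eta},\ell'n^{-\eta}]$ such that, uniformly over unions $G$ of cells of length $\ell'$,*

$$
\operatorname{meas}\big\{\alpha\in G:\ |U_h(\alpha)|\ge n^{-b\eta}(n^2h)^{\Theta/2}\big\}\ge\frac{c_0}2\operatorname{meas}G-o(1).
$$

*Proof.* Put $Q_0=n^\eta/\sqrt{\ell'}\in[n^\eta,n^{1-\eta}]$ and $Y=n^{\theta\eta}$. The constant $\theta\in(0,1/8)$ is fixed in Step 5 and does not depend on $\varepsilon$. We take $\varepsilon$ sufficiently small in terms of $\theta$, $\eta$ and $\Theta$.

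*Step 1: a smooth profile.* Let

$$
\phi^0=2\operatorname{Re}\sum g^{Q_0}_{R,\Xi,T},
$$

where the sum is over $R,\Xi\in2^{\mathbb Z}$ with $H\le Y$ and over $T\le Y^4$. This function is smooth and supported in $1/(2Y)\le x\le2Y$. Differentiate under the integral and integrate by parts twice in $\xi$. This shows that its derivatives of order $j$ are $\ll Y^{C_j}(1+|y|)^{-2}$, where $C_j$ depends only on $j$.

Fix a smooth $\omega_0$ with $\mathbf 1_{[-1,1]}\le\omega_0\le\mathbf 1_{[-2,2]}$ and put $\phi(x,y)=\phi^0(x,y)\,\omega_0(y/Y^{C_0+3})$. Then

$$
\sup_x\int_{\mathbb R}|\phi-\phi^0|\,dy\ll Y^{-3}. \tag{4.16}
$$

Define $\psi$ as in Lemma 4.2. For $v_0>0$, split the sum according to whether $v\le v_0$. By (4.10), this writes $\phi=\phi'+\phi''$ with $\|\phi'\|_1\ll v_0^{\beta/2}$ and $\|\phi''\|_2\ll v_0^{(\beta-1)/2}$. Also $\min\{t^2,\phi^2\}\le2t|\phi'|+2|\phi''|^2$. The choice $v_0=t^{-2/(2-\beta)}$ gives, for all $t>0$,

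$$
\psi(t)\ll t^{\gamma_0},\qquad\gamma_0=\frac{2-2\beta}{2-\beta}\in[2b,2/3]. \tag{4.17}
$$

Since $\operatorname{meas}\{|\phi|>t\}\le\psi(t)/t^2$, it follows that

$$
\int_{|\phi|>t}|\phi|\ll t^{-1/3}\qquad(t\ge1). \tag{4.18}
$$

*Step 2: a zero makes the profile large.* Fix a zero $\rho$ with $\operatorname{Re}\rho>\Theta-\varepsilon$. Following Pintz [16, 17], we use a weight that cancels all other poles of $1/\zeta$. Put

$$
\Phi(s)=\frac{(s-1)\zeta(s)e^{s^2}}{s-\rho},\qquad f(\xi)=\frac1{2\pi i}\int_{(\beta)}\Phi(s)\xi^{s-1}ds .
$$

The function $\Phi$ is entire and decreases rapidly in vertical strips. Hence $f(\xi)\ll_j\min\{\xi,1/\xi\}^j$ for every $j$, and $\int_0^\infty f(\xi)\xi^{-s}d\xi=\Phi(s)$.

Choose $\omega_1\in C_c^\infty(0,\infty)$ with $\int p(z)\omega_1(z)\,dz/z=1$, and define

$$
\chi(x,y)=\int_0^\infty f(\xi)\,\omega_1(\xi x)\,e(-\xi y)\,d\xi .
$$

This function is bounded, square-integrable on $\{x>0\}$ and independent of $n$. Let $\Omega$ be the sum of $\omega(\cdot/R)$ over $R\in2^{\mathbb Z}\cap[1/Y,Y]$. Let $w=\sum_{T\le Y^4}w_T$, formed with $Q=Q_0$. Fourier inversion in $y$ gives

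$$
\iint\phi^0\chi=\int_0^\infty f(\xi)w(\xi)\Omega(\xi)\int_0^\infty\Omega(x)\,p(\xi x)\,\omega_1(\xi x)\,\frac{dx}x\,d\xi .
$$

Here $w(\xi)\ll\xi^{-\beta}$ and $0\le\Omega\le1$, with $\Omega=1$ on $[2/Y,Y/2]$. By the decay of $f$, removing both factors $\Omega$ costs $O(Y^{-1})$. By the decay of $\Phi$, so does removing the restriction on $T$. With $X=n/Q_0$ and (4.16), we obtain

$$
\iint\phi\chi=\frac{n^{-2\varepsilon}X^{-\beta}}{2\pi i}\int_{(\beta)}\frac{(s-1)\zeta(2-s)\vartheta(s)e^{s^2}}{s(s-\rho)}X^s\,ds+O(Y^{-1}).
$$

Move the contour to $\operatorname{Re}s=1/4$, where the integral is $O(X^{1/4})$. The residue at $\rho$ has modulus $\gg X^{\Theta-\varepsilon}$, because $\zeta(2-\rho)\ne0$ and $\vartheta(\rho)\to1$. Since $n^\eta\le X\le n$, we get $|\iint\phi\chi|\gg n^{-4\varepsilon}$.

On the other hand, the Cauchy–Schwarz inequality and (4.18) give, for $t\ge1$,

$$
\Big|\iint\phi\chi\Big|\ll\psi(t)^{1/2}+t^{-1/3}\le t\,\psi(1)^{1/2}+t^{-1/3}.
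$$

Taking $t=n^{13\varepsilon}$ yields $\psi(1)\gg n^{-34\varepsilon}$.

*Step 3: the choice of scale.* By (4.17), the continuous function $t^{-b}\psi(t)$ attains its maximum over $(0,1]$ at some $\tau$, and

$$
n^{-34\varepsilon}\ll\psi(1)\le\tau^{-b}\psi(\tau)\ll\tau^b.
$$

Thus $\tau$ and $\psi(\tau)$ are both $n^{O(\varepsilon)}$. By maximality, Lemma 4.2 applies. It provides $r=n^{O(\varepsilon)}$ with

$$
\mathbb P(|\mathcal S\phi_r|\ge\tau/8)\ge c_0. \tag{4.19}
$$

Set $Q=Q_0/r$ and $h=Q^{-2}=r^2\ell'n^{-2\eta}$. For small $\varepsilon$, this $h$ lies in the required range and $Y^4\le Q\le n$.

*Step 4: the profile approximates $U_h$.* A change of variables gives

$$
g^Q_{R/r,\,r\Xi,\,T}(u)=r^{2-\beta}g^{Q_0}_{R,\Xi,T}(ru).
$$

Thus $r^{2-\beta}\mathcal S\phi^0_r$ is a partial sum of the series in (4.14). The rescaling changes $H$ by a factor $n^{O(\varepsilon)}$. Apply the first bound in (4.11) to the omitted terms with $H>Y$, and the second to those with $H\le Y$ and $T>Y^4$. Use (4.9) and (4.16) to replace $\phi^0$ by $\phi$. We obtain

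$$
\int_0^1\bigg|\frac{U_h(\alpha)}{n^{2\varepsilon}(n/Q)^\beta r^{2-\beta}}-\mathcal S\phi_r(\Lambda_{\alpha,Q})\bigg|\,d\alpha\le n^{O(\varepsilon)}Y^{-b}=o(\tau).
$$

The denominator is $n^{O(\varepsilon)}(n^2h)^{\Theta/2}$. By Markov's inequality, outside a set of measure $o(1)$,

$$
|\mathcal S\phi_r(\Lambda_{\alpha,Q})|\ge\tau/16\quad\Longrightarrow\quad|U_h(\alpha)|\ge n^{-b\eta}(n^2h)^{\Theta/2}. \tag{4.20}
$$

*Step 5: equidistribution.* Let $\Gamma=1-\omega_0(16\,\mathcal S\phi_r/\tau)$. Then $0\le\Gamma\le1$, and $\mathbb E\Gamma\ge c_0$ by (4.19). Wherever $\Gamma\ne0$ we have $|\mathcal S\phi_r|\ge\tau/16$.

The function $\phi_r$ is supported in an annulus $r_1\le|u|\le r_2$. A lattice with a non-zero vector shorter than $\min\{r_1,1/r_2\}$ has no primitive vector in this annulus. By Mahler's criterion, $\Gamma$ has compact support.

Every lattice in $\mathcal X$ has $O(1+r_2^2)$ primitive vectors of length at most $r_2$, since non-parallel vectors in consecutive directions span non-overlapping triangles of area at least $1/2$. Lie derivatives commute with $\mathcal S$. For small $\varepsilon$, the numbers $r$, $1/r$ and $1/\tau$ are at most $Y$. Step 1 therefore gives $\|\Gamma\|_{C^{k_0}}\ll Y^C$ with $C$ absolute. We fix $\theta$ so that $C\theta<\delta_0/2$.

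Put $Q'=1/\sqrt{\ell'}$ and fix $\varrho\in(0,1)$. If $\Lambda_{\alpha,Q'}$ has a non-zero vector shorter than $\varrho$, then $q\alpha$ is within $\varrho/Q'$ of an integer for some $1\le q\le\varrho Q'$. Such $\alpha$ form a set of measure at most $2\varrho^2$. Discard the cells of length $\ell'$ that are contained in this set.

If $\alpha_0$ is the left endpoint of any other cell, then $\Lambda_{\alpha_0,Q'}$ lies in a compact set that depends only on $\varrho$. Moreover,

$$
\Lambda_{\alpha_0+s\ell',Q}=\mathsf a_{Q/Q'}\mathsf u_s\Lambda_{\alpha_0,Q'},\qquad Q/Q'=n^\eta/r\ge n^{\eta/2}.
$$

Apply (4.5) with a fixed smooth weight that lies between $0$ and $\mathbf 1_{[0,1]}$ and has integral $1/2$. It follows that $\Gamma(\Lambda_{\alpha,Q})\ne0$ on a proportion at least $c_0/2-o(1)$ of each remaining cell. By (4.20), the measure in the proposition is at least $(c_0/2)\operatorname{meas}G-2\varrho^2-o(1)$. Since $\varrho$ is arbitrary, the proof is complete. ∎

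### 4.5 From a fixed proportion to almost all points

We use an energy increment argument of the kind familiar from regularity lemmas.

**Proposition 4.4.** *Let $\delta>0$, and let $\ell\in[n^{-2+\delta},1]$ be a power of two that may depend on $n$. Let $f_n$ be real, integrable and 1-periodic. Suppose that there is $\gamma\in(0,1]$ such that, for every $\varepsilon>0$ and uniformly in $0<t\le1$,*

$$
\|\nabla_{t\ell}f_n\|_1\ll n^\varepsilon t^\gamma, \tag{4.21}
$$

$$
\big\|\nabla_{t\ell}^Lf_n-t^{\sigma-1}(n^2\ell)^{-\Theta/2}U_{t\ell}\big\|_1\ll n^\varepsilon t^{\sigma-1/2}. \tag{4.22}
$$

*Let $z_n$ be any functions that are constant on cells of length $\ell$. Then, for every $\varepsilon_0>0$,*

$$
\operatorname{meas}\{\alpha\in[0,1):\ |f_n(\alpha)-z_n(\alpha)|\le n^{-\varepsilon_0}\}\to0 .
$$

*Proof.* Call this set $\mathcal A$, and suppose that $\operatorname{meas}\mathcal A\ge m>0$ along a subsequence. Choose an integer $J$ with

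$$
\frac{16(L+1)}{m^2J}<\frac{c_0m}8. \tag{4.23}
$$

Put $\eta_j=\eta_0(6\sigma/\gamma)^j$ for $0\le j\le J$, where $\eta_0>0$ is so small that $\eta_J<\min\{\varepsilon_0,\delta/5,1/2\}$. Let $l_j$ be the power of two in $[\ell n^{-\eta_j},2\ell n^{-\eta_j})$. Let $\pi_j(\alpha)$ be the density of $\mathcal A$ in the cell of length $l_j$ that contains $\alpha$.

The $\pi_j$ form a martingale with values in $[0,1]$. Its increments are orthogonal, so $\|\pi_{j+1}-\pi_j\|_2^2\le1/J$ for some $j<J$. After passing to a further subsequence, $j$ is fixed. The set $G=\{\pi_j\ge m/2\}$ is a union of cells of length $l_j$ and has measure at least $m/2$. On $G$, outside a set of measure at most $16/(m^2J)$, we have $\pi_{j+1}\ge m/4$.

Suppose that $\pi_{j+1}(\alpha)\ge m/4$. Averaging over the points of $\mathcal A$ in the same cell of length $l_{j+1}$ gives

$$
|f_n(\alpha)-z_n(\alpha)|\le n^{-\varepsilon_0}+\frac4{m\,l_{j+1}}\int_{|u|\le l_{j+1}}|\nabla_uf_n(\alpha)|\,du .
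$$

By (4.21), the right side has integral $\ll n^{\varepsilon-6\sigma\eta_j}$. Hence there is a set $E$ of measure at most $16/(m^2J)+o(1)$ such that $|f_n-z_n|\le n^{-5\sigma\eta_j}$ on $G\setminus E$.

Take $h$ from Proposition 4.3, applied with $\eta=\eta_j$ and $\ell'=l_j$. Since $h=o(l_j)$, the points $\alpha,\alpha+h,\dots,\alpha+Lh$ lie in one cell of length $l_j$ for all $\alpha$ outside a set of measure $o(1)$. On such a cell $z_n$ is constant. By (4.23),

$$
|\nabla_h^Lf_n|\le2^Ln^{-5\sigma\eta_j} \tag{4.24}
$$

on $G$, outside a set of measure at most $c_0m/8+o(1)$.

Now $t=h/\ell$ lies in $[n^{-4\eta_j},2n^{-2\eta_j}]$. By Proposition 4.3, on a subset of $G$ of measure at least $c_0m/4-o(1)$,

$$
t^{\sigma-1}(n^2\ell)^{-\Theta/2}|U_h|\ge n^{-b\eta_j}\,t^{-2b}\,t^{\sigma-1/2}\gg n^{3b\eta_j}\,t^{\sigma-1/2}.
$$

Apply (4.22) with $\varepsilon=b\eta_j$ and use Markov's inequality. It follows that $|\nabla_h^Lf_n|\ge t^{\sigma-1/2}\ge n^{-4\sigma\eta_j}$ on a subset of $G$ of measure at least $c_0m/4-o(1)$. For large $n$ this contradicts (4.24). ∎

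### 4.6 Proofs of Theorems 2.1–2.3

*Proof of Theorem 2.2.* Take $\sigma=L=1$ and $\lambda=1/(2\pi i)$, so that $U_h=\nabla_h\Delta_n$. Let $\ell$ be the power of two in $[\ell_n,2\ell_n)$ and put $f_n=(n^2\ell)^{-\Theta/2}\Delta_n$. The left side of (4.22) is zero, and (4.15) gives (4.21) with $\gamma=1/5$.

The density of $(x,y)$ is at most $4/\ell$, and

$$
D_n=(n^2\ell)^{\Theta/2}\big(f_n(y)-f_n(x)\big)+O(1).
$$

By (4.21), $\mathbb E|f_n(y)-f_n(x)|\ll n^\varepsilon$ for every $\varepsilon>0$.

For a cell $I$ of length $\ell$ and for $\varepsilon_0>0$, put

$$
m(I)=\sup_{z\in\mathbb R}\operatorname{meas}\{y\in I:\ |f_n(y)-z|\le n^{-\varepsilon_0}\}.
$$

Proposition 4.4, with $z_n$ nearly optimal on each cell, gives $\sum_Im(I)\to0$. If $y\in I$, then $x$ lies in an interval of length $2\ell$ determined by $I$. Hence

$$
\mathbb P\big(|f_n(y)-f_n(x)|\le n^{-\varepsilon_0}\big)\le8\sum_Im(I)\to0 .
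$$

Thus $n^{-\varepsilon_0}\le|f_n(y)-f_n(x)|\le n^{\varepsilon_0}$ with probability tending to one. The theorem follows because $\varepsilon_0$ is arbitrary and $N\ell_n\asymp n^2\ell\ge n^\delta$. ∎

*Proof of Theorem 2.3.* For almost every $y$,

$$
NW_n(y)=P_n(y)+\mathcal E_n(K_0(\cdot,y))+\Big(K(0,y)-\int_0^1K(x,y)\,dx\Big),
$$

where

$$
P_n(y)=\sum_{i=2}^NK_1(y-a_{i,n})=2\operatorname{Re}\sum_{k\ge1}\lambda_kS_n(k)e(ky).
$$

The term in parentheses does not depend on $n$. Its modulus is at most $\log n$ outside a set of measure $o(1)$, so we may ignore it.

It suffices to work on an arbitrary compact interval $I\subset(0,1)$. Multiply $\mathcal E_n(K_0(\cdot,y))$ by a function in $C_c^\infty(0,1)$ that equals one on $I$, and let $s_n$ be the periodic extension of the product. By (b) and (4.2), the function $s_n$ and each of its derivatives are $O(n^{\Theta+\varepsilon})$. Put $f_n=n^{-\Theta}(P_n+s_n)$. By (4.1), $\|f_n\|_2\ll n^\varepsilon$. Markov's inequality gives the upper bound in the theorem.

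For the lower bound we apply Proposition 4.4 with $\ell=1$, $z_n=0$ and an integer $L>\sigma$. By (4.6), (4.1) and Parseval's identity, the left side of (4.22) is

$$
\ll n^\varepsilon t^L+n^\varepsilon\Big(\sum_{k\ge1}k^{-2\sigma-1}\min\{1,kt\}^{2L}\Big)^{1/2}\ll n^\varepsilon t^\sigma .
$$

If $\sigma>1$, then in the same way

$$
\|\nabla_tf_n\|_1\ll n^\varepsilon t+n^\varepsilon\Big(\sum_{k\ge1}k^{1-2\sigma}\min\{1,kt\}^2\Big)^{1/2}\ll n^\varepsilon t^{\min\{\sigma-1,\,1/2\}} .
$$

If $\sigma=1$, this estimate with $2$ in place of $\sigma$ covers $s_n$ and the terms $O(k^{-2})$ in $\lambda_k$. The leading terms $\lambda/k$ contribute $\ll n^{3\varepsilon}t^{1/5}$, by (4.6) and (4.15) with $L=1$. Hence (4.21) holds in both cases, and Proposition 4.4 gives the lower bound. ∎

*Proof of Theorem 2.1.* We may assume that $\varepsilon<1/2$. Let $K$ be the indicator of $x\le y$. Consecutive fractions in $F_n$ differ by at least $n^{-2}$, so the intervals $[a_{i,n},a_{i,n}+n^{-2})$ with $i<N$ are disjoint. On the $i$th interval,

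$$
\big|W_n(y)-(i/N-a_{i,n})\big|\le n^{-2}.
$$

If $n$ is large and the index $i$ violates the claimed bounds, then the whole of its interval violates the bounds of Theorem 2.3 with $\varepsilon/2$ in place of $\varepsilon$. These intervals therefore have total measure $o(1)$, and their number is $o(n^2)=o(N)$. ∎
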